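# How Many Eigenfunctions Can Distributed FPCA Recover? A Sharp Threshold at $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

Li, Wan, Yu, and Zhou propose a distributed functional principal component analysis (DFPCA) algorithm that estimates each eigenfunction separately, by averaging the projections onto its local estimates. Under polynomial eigenvalue decay, a machine holding $n$ curves can estimate only about $\sqrt n$ eigenfunctions. We ask what DFPCA returns beyond this point, where every local estimate is nearly orthogonal to its target.

Suppose the curves are Gaussian with eigenvalues proportional to $(j+s)^{-\alpha}$, and there are enough machines. For $m$ polynomially between $n^{1/2}$ and $n^{3/4}$, we show that step $m$ selects the population eigenfunction whose index is nearest to

$$c_m=m+\frac{\pi^2(2\alpha-3)}{6\alpha^4}\,\frac{m^3}{n^2}.$$

Averaging therefore finds the correct eigenfunction up to an explicit multiple of $n^{2/3}$, and a wrong one afterwards. For Brownian motion the threshold is $(48/\pi^2)^{1/3}n^{2/3}\approx1.69\,n^{2/3}$. The only exponent that escapes this threshold is $\alpha=3/2$.

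Section 1 recalls the algorithm and lists the assumptions. Section 2 compares the problem with earlier work, and Section 3 states the results. Section 4 develops the technical lemmas. The theorems are proved in Section 5 and the corollaries in Section 6.

## 1 Preliminaries

### 1.1 The DFPCA Algorithm

Let $X$ be a centered random element of a separable Hilbert space, with covariance operator $\Sigma=\sum_j\lambda_j\phi_j\otimes\phi_j$. Each of $K$ machines holds $n$ independent copies of $X$. It computes the ordered eigenfunctions $\hat\phi_1,\hat\phi_2,\ldots$ of its own $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$. At step $m$, the central machine computes a leading unit eigenfunction $V^{(m)}$ of

$$\Sigma^{(m)}=\frac1K\sum_{k=1}^K\hat\phi_m^{(k)}\otimes\hat\phi_m^{(k)}.$$

The outputs $\tilde\phi_1,\tilde\phi_2,\ldots$ are obtained by orthonormalizing $V^{(1)},V^{(2)},\ldots$ in this order (Li et al., Algorithm 2).

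If $X$ is Gaussian, its law is invariant under a sign change of any one score. Hence

$$\mathbb E\Sigma^{(m)}=\sum_jp_j\,\phi_j\otimes\phi_j,\qquad p_j=\mathbb E\langle\hat\phi_m,\phi_j\rangle^2 .$$

As $K\to\infty$, step $m$ is thus decided by which $j$ maximizes $p_j$.

### 1.2 Assumptions

**Assumption A₁.** $X$ is Gaussian and $\lambda_j\propto(j+s)^{-\alpha}$, where $\alpha>1$ and $s\ge-1/2$ are fixed.

**Assumption A₂.** $n^{1/2+\epsilon_0}\le m\le n^{3/4-\epsilon_0}$ for a fixed $\epsilon_0\in(0,1/12)$.

Brownian motion has $(\alpha,s)=(2,-1/2)$, and the Brownian bridge has $(\alpha,s)=(2,0)$. Limits are taken as $n\to\infty$, uniformly in $m$. Put $\theta=m/n$ and $w=m^2/n$. Assumption A₂ gives

$$n^{2\epsilon_0}\le w\le n^{1/2-2\epsilon_0},\qquad \theta^2w=n\theta^4\le n^{-4\epsilon_0}.$$

## 2 Differences from Existing Results

Fan et al. (2019) observed that sign symmetry makes an expected local projection commute with $\Sigma$. They identify its leading eigenspace when the local estimates are sufficiently accurate. The DFPCA bound of Li et al. (Section S10.4) contains a bias term $(n\Delta_m^2)^{-1}$, where $\Delta_m$ is the eigengap at $\lambda_m$. Under A₁, this term vanishes only if $m=o(n^{1/(2\alpha+2)})$. Their bound also depends on the leading eigengap of $\mathbb E\Sigma^{(m)}$.

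Relative perturbation theory (Mas and Ruymgaart, 2015; Jirak and Wahl, 2023) reaches $m\approx\sqrt n$ up to logarithms, which is the limit of local consistency. In contrast, under A₂ the local eigenfunction is spread over about $w\to\infty$ population eigenfunctions.

Random matrix theory describes such spreading to first order. Ledoit and Péché (2011) found the limiting overlap profile for sample covariance matrices. Ding et al. (2024) and Lin and Pan (2024) treat individual eigenvectors when the dimension is proportional to $n$. Benigni (2020) proved a Cauchy profile for deformed Wigner matrices.

A first-order profile locates the maximizer of $p_j$ only to within $o(w)$ indices. Near the peak, neighboring values of $p_j$ differ by a relative amount of order $w^{-2}$, and we must determine the sign of this difference for one prescribed $m$. We do so by solving an exact linear equation for $(p_j)$ to second order.

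## 3 The Recovery Threshold

**Theorem 1.** *Suppose A₁ and A₂ hold, and fix $\delta\in(0,1/2)$. Then $\max_ip_i=\{1+o(1)\}\alpha^2/(\pi^2w)$. For all large $n$,*

$$\max_ip_i-p_j\gtrsim w^{-3}\min\{(j-c_m)^2,w^2\}\qquad\text{whenever }|j-c_m|\ge\tfrac12+\delta .$$

*If $c_m$ has distance at least $\delta$ from $\mathbb Z+\frac12$, the integer nearest to $c_m$ is the unique maximizer, and the leading eigengap of $\mathbb E\Sigma^{(m)}$ is of exact order $n^3/m^6$.*

**Theorem 2.** *Suppose in addition that $K\ge n^{\delta}m^8/n^4$. Then*

$$\sum_{j:\,|j-c_m|<1/2+\delta}\langle V^{(m)},\phi_j\rangle^2\xrightarrow{p}1 .$$

For $\alpha\neq3/2$, define

$$t_\alpha=\left(\frac{3\alpha^4}{\pi^2|2\alpha-3|}\right)^{1/3}.$$

**Corollary 1.** *Under the conditions of Theorem 2, the following hold for fixed $t$.*

1. *If $\alpha\ne3/2$ and $m\le tn^{2/3}$ with $t<t_\alpha$, then $\langle V^{(m)},\phi_m\rangle^2\xrightarrow{p}1$.*
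2. *If $\alpha\ne3/2$ and $m\ge tn^{2/3}$ with $t>t_\alpha$, then $\langle V^{(m)},\phi_m\rangle^2\xrightarrow{p}0$. The selected indices exceed $m$ when $\alpha>3/2$ and are below $m$ when $\alpha<3/2$.*
3. *If $\alpha=3/2$, then $\langle V^{(m)},\phi_m\rangle^2\xrightarrow{p}1$ throughout the range in A₂.*

**Corollary 2.** *In case 2 with $\alpha>3/2$, the final output satisfies*

$$\Big\|\sum_{i\le m}\tilde\phi_i\otimes\tilde\phi_i-\sum_{i\le m}\phi_i\otimes\phi_i\Big\|\xrightarrow{p}1 .$$

This failure persists however fast $K$ grows, although $m$ lies far below the limit $\sqrt{nK}$ of FPCA on the pooled sample.

**Remark 1.** We do not treat the indices between the perturbative range and $n^{1/2+\epsilon_0}$. The positive statements therefore concern $V^{(m)}$, before it is orthogonalized against earlier steps. The condition on $K$ is only claimed to be sufficient. The regression theory of Li et al. uses $o(\sqrt n)$ components, so it does not conflict with these results.

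## 4 Technical Lemmas

Let $\ell=\log^2n$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\delta B$ w.o.p. for every fixed $\delta>0$. All estimates are uniform for $s$ in compact sets. Set

$$\beta=1/\alpha,\qquad\psi=\pi\beta,\qquad\kappa=\psi/\sin\psi,\qquad a=\psi\cot\psi,$$

so that $\kappa e^{\mathrm i\psi}=a+\mathrm i\psi$.

Rescale $X$ so that $\lambda_j=1/\gamma_j$, where $\gamma_j=\gamma(j)$ and $\gamma(u)=\{(u+s)/m\}^\alpha$. On one machine, let $g_j\sim N(0,I_n)$ collect the standardized $j$th scores. The nonzero eigenvalues $x_1>\dots>x_n$ of $\hat\Sigma$ are those of

$$W=\frac1n\sum_j\gamma_j^{-1}g_jg_j^\top .$$

Write $U_{jl}=\langle\phi_j,\hat\phi_l\rangle$, $\partial_j=\partial/\partial\gamma_j$, $\bar x=\mathbb Ex_m$ and $\sigma=w^{1/3}/m$. Note that $1/m\le\sigma\le n^{-1/2}\le\theta$. First-order perturbation gives

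$$U_{jl}^2=-\gamma_j\,\partial_j\log x_l\le\frac{|g_j|^2}{n\gamma_jx_l}.\tag{1}$$

The variables integrated below have moments bounded by powers of $n$, so exceptional events are negligible in expectations. Also, $\sum_{j>n^C}\gamma_j^{-1}$ is smaller than any prescribed power of $1/n$ when $C$ is large. Union bounds are therefore needed only for $j\le n^C$.

We use three standard Gaussian inequalities.

- **(G1)** An $n\times l$ standard Gaussian matrix $G$ with $l\le n$ has all singular values within $\sqrt l+t$ of $\sqrt n$. For any number of columns and any trace-class $\Lambda\succeq0$, we have $\|G\Lambda^{1/2}\|\le\|\Lambda\|^{1/2}(\sqrt n+t)+(\operatorname{tr}\Lambda)^{1/2}$. Each bound fails with probability at most $2e^{-t^2/2}$ (Gordon, 1985; Davidson and Szarek, 2001).
- **(G2)** $\mathbb P(|g^\top Ag-\operatorname{tr}A|>t\|A\|_{\rm HS})\le Ce^{-ct}$ (Rudelson and Vershynin, 2013).
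- **(G3)** $\|f-\mathbb Ef\|_{L^q}\le C_q\|\nabla f\|_{L^q}$ for $q\ge2$ (Pisier, 1986).

### 4.1 A Priori Bounds

Define $T(\zeta)=\sum_j\zeta/(\gamma_j-\zeta)$.

**Lemma 1.** *If $1/4\le|\zeta|\le4$ and $\operatorname{dist}(\zeta,\mathbb R_+)\ge\theta/\log n$, then*

$$T(\zeta)=-m\kappa(-\zeta)^\beta+s+\tfrac12+O(1/m),\qquad T'(\zeta),\,T''(\zeta)=O(m),$$

*and $\sum_j\gamma_j|\gamma_j-\zeta|^{-2}\lesssim m/\operatorname{dist}(\zeta,\mathbb R_+)$. Moreover, there is a constant $a_0$ such that, for all $j$,*

$$\sum_{k\ne j}\frac{\gamma_j}{\gamma_j-\gamma_k}=a_0j+O(1).\tag{2}$$

*Proof.* The function $f(u)=\zeta/(u^\alpha-\zeta)$ satisfies $f(0)=-1$ and $\int_0^\infty f=-\kappa(-\zeta)^\beta$. Split it with a smooth cutoff that equals one on $[1/8,8]$ and has compact support in $(0,\infty)$.

The compactly supported part is smooth on the scale $\theta/\log n$, which exceeds the mesh $1/m$ by a power of $n$. Poisson summation makes its Riemann error negligible. The other part has an integrable second derivative, so the midpoint rule on $[(s+\frac12)/m,\infty)$ has error $O(1/m)$. The omitted initial interval contributes $s+\frac12+O(1/m)$. The same argument applies to derivatives in $\zeta$. The bound on the positive sum follows by comparison with its integral.

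For (2), sum $(1-u^\alpha)^{-1}$ over $u=(k+s)/(j+s)$. The singular part $\mathbb I\{u<2\}/\{\alpha(1-u)\}$ sums to $O(1)$ by symmetry. The remainder is integrable and of bounded variation. □

Let $\tau(z)=n^{-1}\operatorname{tr}(z-W)^{-1}$ and $\eta=\operatorname{dist}(z,\mathbb R_+)$. Define

$$R_j(z)=\frac{g_j^\top(z-W)^{-1}g_j}{n\gamma_j}=\sum_l\frac{x_lU_{jl}^2}{z-x_l},\qquad\text{so that}\quad\sum_jR_j=n(z\tau-1).$$

The next lemma adapts the standard bootstrap for local laws (Erdős and Yau, 2017).

**Lemma 2.** *Fix $\delta\in(0,\epsilon_0)$. The following hold w.o.p.*

*(a) $\gamma_lx_l=1+O(\sqrt\theta)$ for $m/2\le l\le2m$, and $\Sigma\preceq C(\hat\Sigma+I)$.*

*(b) If $1/2\le|z|\le2$ and $\eta\ge n^\delta/m$, then $z\tau=1+O(\theta)$ and $\sum_lx_l|z-x_l|^{-2}\lesssim m/\eta$. If also $\eta\le1/10$ and $\operatorname{Im}z<0$, then $\operatorname{Im}\tau\asymp\theta+\eta$.*

*(c) Every subinterval of $[0.8,1.2]$ of length $n^\delta/m$ contains at least $n^{\delta/4}$ eigenvalues.*

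*(d) If $x_l\in[0.8,1.2]$, then $U_{jl}^2\prec n^{-1}\gamma_j/\{(\gamma_j-1/x_l)^2+\theta^2\}$.*

*(e) $x_m-\bar x\prec\sigma$.*

*Proof.* (a) Apply (G1) with $t=\sqrt m$ to the columns $j\le l$ and to the columns $j\ge l$, and use the min–max principle. Next, split a vector as $v=v_1+v_2$ according to $j\le m$ and $j>m$. Then (G1) gives

$$\|\Sigma^{1/2}v_1\|\le2\|\hat\Sigma^{1/2}v_1\|\le2\|\hat\Sigma^{1/2}v\|+C\|v\|,$$

while $\|\Sigma^{1/2}v_2\|\le\|v\|$.

(b) We have $\sum_l\min(1,x_l)\le m+\sum_{j>m}|g_j|^2/(n\gamma_j)\lesssim m$. This settles the case $\eta\ge1/10$.

Now let $z=x-\mathrm i\eta$ with $\eta\le1/10$. Let $W^{(j)}$ be $W$ without its $j$th term, and put $\tau_j=n^{-1}g_j^\top(z-W^{(j)})^{-1}g_j$. The Sherman–Morrison formula gives $R_j=\tau_j/(\gamma_j-\tau_j)$. By (G2), interlacing and a net in $z$,

$$|\tau_j-\tau|\lesssim\ell\left\{\sqrt{\frac{\operatorname{Im}\tau}{n\eta}}+\frac1{n\eta}\right\}.$$

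Suppose that $|z\tau-1|\le1/10$ and $\operatorname{Im}\tau\ge\theta/\log n$. Then $|\tau_j-\tau|=o(\operatorname{Im}\tau)$, and Lemma 1 gives $\sum_jR_j=T(\tau)+o(m)$. Hence

$$z=1/\tau+\theta\{\kappa(-\tau)^{\beta-1}+o(1)\}.$$

Since $\operatorname{Im}(-\tau)^{\beta-1}\asymp1$, we get $z\tau=1+O(\theta)$ and $\operatorname{Im}\tau\asymp\theta+\eta$. These bounds strictly improve the supposition, which holds at $\eta=1/10$. They extend to all admissible $\eta$ by continuity. Finally, $\sum_lx_l|z-x_l|^{-2}=n\operatorname{Im}(z\tau)/\eta$.

(c) Let the interval have midpoint $y$ and length $\eta_1=n^\delta/m$, and let it contain $N_1$ eigenvalues. With $\eta_0=n^{\delta/2}/m$, part (b) gives

$$cn^{\delta/2}\le\sum_l\frac{\eta_0^2}{\eta_0^2+(x_l-y)^2}\le N_1+\sum_l\frac{5\eta_0^2}{\eta_1^2+(x_l-y)^2}\le N_1+C .$$

(d) At $z=x_l-\mathrm i\eta$ with $\eta=n^\delta/m$,

$$x_lU_{jl}^2\le\eta\operatorname{Im}R_j=\frac{\eta\gamma_j\operatorname{Im}\tau_j}{|\gamma_j-\tau_j|^2}.$$

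Here $\operatorname{Im}\tau_j\asymp\theta$ and $\tau_j=1/x_l+O(\theta)$.

(e) Let $f$ be the average of $x_m,\dots,x_{m+r-1}$, where $r=\lceil w^{1/3}\rceil$. By (c), $x_m-f\prec r/m$. The gradients of the $x_l$ with respect to $(g_j)$ are mutually orthogonal. By (a), their squared norms are $4x_l\langle\hat\phi_l,\Sigma\hat\phi_l\rangle/n\lesssim1/n$. Thus (G3) gives $f-\mathbb Ef\prec(nr)^{-1/2}\le\sigma$. □

### 4.2 The Mean of the $m$th Local Eigenvalue

We now locate $\bar x$ to within a vanishing fraction of the eigenvalue spacing. With $u=y^{-\beta}$, define

$$\mathcal M(y)=m\left\{u-\beta a\theta u^2+\tfrac12\beta(3\beta-1)\left(a^2-\tfrac13\psi^2\right)\theta^2u^3\right\}.$$

**Lemma 3.** $\mathcal M(\bar x)=m+s+o(1)$. *In particular, $\bar x=1+O(\theta)$.*

*Proof.* **Step 1: the expected resolvent.** We combine integration by parts with the Poincaré inequality, as in Pastur and Shcherbina (2011). Let $0.8\le|z|\le1.2$ and $\eta\ge n^{-1/2}/2$. Put $\bar\tau=\mathbb E\tau$ and $q_j=1/(\gamma_j-\bar\tau)$. By Lemma 2(b), $\|q\|_\infty\lesssim1/\theta$.

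Integration by parts in $g_j$ gives $\gamma_j\mathbb ER_j=\bar\tau+\mathbb E(\tau R_j)-n^{-1}\mathbb ER_j'$. For a bounded sequence $b$, write $R_b=\sum_jb_jR_j$ and $R_b'=\sum_jb_jR_j'$. Then

$$\mathbb ER_b=\sum_jb_jq_j\bar\tau+\operatorname{Cov}(\tau,R_{bq})-n^{-1}\mathbb ER'_{bq}.\tag{3}$$

Lemma 2(b) gives $|R_b'|\lesssim\|b\|_\infty m/\eta$. With $\mathcal G=(z-\hat\Sigma)^{-1}$, parts (a) and (b) give

$$\|\nabla R_b\|^2\lesssim n^{-1}\|b\|_\infty^2\,\|\hat\Sigma^{1/2}\mathcal G\|_{\rm HS}^2\,\|\mathcal G\Sigma^{1/2}\|^2\lesssim\|b\|_\infty^2\,\theta/\eta^3 .$$

Since $z\tau=1+n^{-1}\sum_jR_j$, (G3) bounds the covariance in (3) by $C\|b\|_\infty/(n\eta^3)$. The last two terms of (3) are therefore $O(\|b\|_\infty/\eta)$.

For $0.9\le|z|\le1.1$ and $\eta\ge n^{-1/2}$, Cauchy's estimate on a disc of radius $\eta/20$ yields

$$\mathbb ER_b'=\bar\tau'\sum_jb_j\gamma_jq_j^2+O(\|b\|_\infty/\eta^2),\qquad\bar\tau'=O(1/\eta).$$

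Take $b=q$ here, and note that $\sum_j\gamma_jq_j^3=T''(\bar\tau)/2=O(m)$. Substituting into (3) with $b\equiv1$ gives

$$n(z\bar\tau-1)=T(\bar\tau)+O(\mathcal E),\qquad\mathcal E=\frac\theta\eta+\frac1{m\eta^2}+\frac1{n\eta^3}.\tag{4}$$

**Step 2: a smoothed eigenvalue count.** For small $\varepsilon$, the solution near one of $Y=1-\varepsilon Y^\beta$ satisfies

$$Y^\beta=1-\beta\varepsilon+\tfrac12\beta(3\beta-1)\varepsilon^2+O(|\varepsilon|^3).\tag{5}$$

By (4) and Lemma 1, $z\bar\tau$ solves this equation with $\varepsilon=\theta\kappa(-z)^{-\beta}$, up to an additive term $\{s+\frac12+O(\mathcal E)\}/n$. Since $n\theta^4\to0$,

$$n(1-z\bar\tau)=n\{\varepsilon-\beta\varepsilon^2+\tfrac12\beta(3\beta-1)\varepsilon^3\}-s-\tfrac12+O(\mathcal E)+o(1).$$

Let $\nu=\lfloor n^{1/2-\epsilon_0}\rfloor$ and $y\in[0.9,1.1]$. Average this identity over the $\nu$ roots of $z^\nu=-y^\nu$, using three facts:

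- The average of $1-z/(z-x)$ equals $x^\nu/(x^\nu+y^\nu)$.
- The average of $\mathcal E$ is $O(\theta\log\nu+\nu/m+\nu^2/n)=o(1)$.
- By the midpoint rule, the average of $\varepsilon^r$ is $(\theta u)^r\{\operatorname{Im}(a+\mathrm i\psi)^r/(r\psi)+O(\nu^{-2})\}$, and $m/\nu^2\to0$.

With $F(t)=1/(1+e^{-t})$ and $\xi_l=\nu\log(x_l/y)$, we obtain

$$\mathbb E\sum_lF(\xi_l)=\mathcal M(y)-s-\tfrac12+o(1).\tag{6}$$

By Lemma 2(e), the left side is at most $m$ at $y=\bar xe^{\ell/\nu}$ and at least $m-1$ at $y=\bar xe^{-\ell/\nu}$. Hence $\bar x=1+O(\theta+\ell/\nu)$. Put $i_0=\lceil C\ell m/\nu\rceil$ for a large constant $C$. Lemma 2(c) then gives $x_l-1\prec\theta+1/\nu$ for $|l-m|\le i_0$.

**Step 3: comparison of consecutive eigenvalues.** Let $x_l(t)$, for $0\le t\le1$, be the eigenvalue obtained on replacing $s$ by $s+t$ while keeping the $g_j$ fixed. Deleting the first term of $W$ produces the law corresponding to $t=1$. By interlacing, $x_{l+1}$ is stochastically smaller than $x_l(1)$. By (1),

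$$\frac{d}{dt}\log x_l(t)=-\frac\alpha m\sum_jU_{jl}^2\gamma_j^{-\beta}.$$

For $|l-m|\le i_0$, Lemma 2(d) and Step 2, applied with $s+t$, give

$$1-\sum_jU_{jl}^2\gamma_j^{-\beta}\le\sum_jU_{jl}^2\min(1,|\gamma_j-1|)\prec\theta+1/\nu .$$

Put $h=\alpha\nu/m=o(1)$. Since $F$ is increasing and Lipschitz, for every real $r$,

$$\mathbb EF(\xi_{l+1}+r)\le\mathbb EF(\xi_l+r-h)+\rho,\qquad\rho\prec h(\theta+1/\nu).$$

Iterating, for $0\le i\le i_0$,

$$\mathbb EF(\xi_{m+i})\le\mathbb EF(\xi_m-ih)+i\rho,\qquad\mathbb EF(\xi_{m-i})\ge\mathbb EF(\xi_m+ih)-i\rho .\tag{7}$$

The accumulated error satisfies $i_0^2\rho\prec w/\nu+m/\nu^2\lesssim n^{-\epsilon_0}$.

**Step 4: removal of the smoothing.** Let $x^*=\exp(\mathbb E\log x_m)$ and $y_\pm=x^*e^{\mp\ell/\nu}$. At $y=y_\pm$ we have $\mathbb E\xi_m=\pm\ell$, and $\xi_m=\pm\ell+o(1)$ w.o.p.

By Lemma 2(b), an interval of length $O(\ell/\nu)$ near one contains $O(\ell m/\nu)$ eigenvalues. Thus $\xi_{m+i_0}\le-\ell$ and $\xi_{m-i_0}\ge\ell$ w.o.p. The terms of (6) beyond these indices are zero or one, up to a negligible total error.

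For $\xi\ge\ell/2$, the midpoint rule gives $\sum_{i\ge1}F(\xi-ih)=\xi/h-\frac12+o(1)$. At $y_+$, bound the terms $l\le m$ of (6) by one and apply the first inequality in (7). At $y_-$, drop the terms $l>m$ and apply the second, using $1-F(t)=F(-t)$. This yields

$$\mathcal M(y_+)\le m+s+\ell/h+o(1),\qquad\mathcal M(y_-)\ge m+s-\ell/h-o(1).$$

Between these two points, $d\mathcal M/d\log y=-\beta m\{1+O(\theta+\ell/\nu)\}$. Hence $\mathcal M(y_\pm)=\mathcal M(x^*)\pm\ell/h+o(1)$, and so $\mathcal M(x^*)=m+s+o(1)$. Finally, $x^*-\bar x\prec\sigma^2\le1/n$, so $\mathcal M(\bar x)-\mathcal M(x^*)=o(1)$. □

### 4.3 A Linear Equation for the Expected Overlaps

Let $p_j^{(i)}=\mathbb E\{(x_m-\bar x)^iU_{jm}^2\}$, so that $p^{(0)}=p$. The number $\bar x$ is held fixed when we differentiate in the $\gamma_k$. Define

$$(Lv)_j=(\gamma_j^{-1}-\bar x)v_j-\frac1n\sum_{k\ne j}\frac{v_j-v_k}{\gamma_j-\gamma_k}.$$

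The following identity is of Stein–Haff type (Haff, 1979).

**Lemma 4.** $(Lp^{(i)})_j=\frac2n\partial_jp_j^{(i)}+p_j^{(i+1)}$. *This remains valid under small changes of finitely many $\gamma_k$.*

*Proof.* Write $U_j=U_{jm}$ and $Z=(x_m-\bar x)^i$. The likelihood score for $\gamma_j$ is $\frac n2(\gamma_j^{-1}-\hat\Sigma_{jj})$. Hence

$$\mathbb E(Z\hat\Sigma_{jj}U_j^2)=\gamma_j^{-1}p_j^{(i)}-\tfrac2n\partial_jp_j^{(i)}.$$

Next, rotate every observation in the plane of $\phi_j$ and $\phi_k$. This preserves $Z$ and Lebesgue measure on these coordinates. At angle zero, $U_jU_k$ has derivative $U_j^2-U_k^2$, and the log-density has derivative $n(\gamma_j-\gamma_k)\hat\Sigma_{jk}$. Therefore

$$\mathbb E(Z\hat\Sigma_{jk}U_jU_k)=-\frac{p_j^{(i)}-p_k^{(i)}}{n(\gamma_j-\gamma_k)}.$$

Insert both formulas into the eigenvalue equation $x_mU_j^2=\sum_k\hat\Sigma_{jk}U_jU_k$. □

Let $B$ and $B'$ be the integers in $[m/2,2m]$ and $[m/4,4m]$, respectively. Write $\Delta v_j=v_{j+1}-v_j$ and $d_{jk}=(p_j-p_k)/(\gamma_j-\gamma_k)$. The next lemma shows that $p$ is smooth on the scale $w$. Its proof is in the spirit of spectral averaging (Wegner, 1981).

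**Lemma 5.** *Fix $i,r\ge0$, and let all indices lie in $B'$.*

*(a) Every derivative of order $r$ of $p_j^{(i)}$ in the variables $\gamma_k$ is $O_\prec(\sigma^iw^{-1}\theta^{-r})$. This persists if boundedly many of these variables are moved within $[\gamma(m/4),\gamma(4m)]$.*

*(b) $\Delta^rp_j^{(i)}\prec\sigma^iw^{-1-r}$. If $k\notin[j,j+r]$, then $\Delta^r(\partial_kp)_j\prec\theta^{-1}w^{-1-r}$.*

*(c) $d_{jk}\prec(w\theta)^{-1}$. If $|j-k|=1$, then $\partial_jp_j=d_{jk}+\partial_kp_j+O_\prec(\theta^{-1}w^{-2})$.*

*Proof.* (a) Choose $H$ with $H'(x)=(x-\bar x)^i/x$. By (1), $p_j^{(i)}=-\gamma_j\partial_j\mathbb EH(x_m)$.

Let $J$ be the bounded set of indices involved, and let $\Gamma=\operatorname{diag}(\gamma_k)_{k\in J}$. Let $\mu_l$ be the eigenvalues of $W$ with the terms in $J$ removed. Put $\eta=n^\delta/m$, and let $N_0$ be a large constant. By Lemma 2 and interlacing, w.o.p. we have $|\mu_m-\bar x|\le n^{2\delta}\sigma$, and each subinterval of $[0.8,1.2]$ of length $\eta$ contains $N_0$ of the $\mu_l$. This event does not involve $\Gamma$. Its complement contributes negligibly to every derivative, as one sees by differentiating the Gaussian density.

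Condition on the $\mu_l$ within this event. Then $\mu_m\le x_m\le\mu_m+\eta$. Additivity of inertia under Schur complements gives

$$\#\{l:x_l>x\}=\#\{l:\mu_l>x\}+\operatorname{ind}_+\{Q(x)-\Gamma\},\qquad Q(x)=\frac1n\sum_l\frac{Z_lZ_l^\top}{x-\mu_l}.$$

Here $\operatorname{ind}_+$ counts positive eigenvalues, and the $Z_l$ are conditionally independent $N(0,I_{|J|})$ vectors.

For $x\in[\mu_m,\mu_m+\eta]$, select $N_0$ of the $\mu_l$ in $[x-2\eta,x-\eta]$. They contribute to $Q(x)$ an independent summand $(n\eta)^{-1}Q_0$, where $Q_0=\sum b_lZ_lZ_l^\top$ and $b_l\in[1/2,1]$. The characteristic function of $Q_0$ is $\prod_l\det(I-2\mathrm ib_l\Theta)^{-1/2}$. This function and each of its derivatives are $O\{(1+\|\Theta\|)^{-N_0/2}\}$. For large $N_0$, the density of $Q_0$ thus has derivatives up to order $r+1$ with uniformly bounded $L^1$ norms.

Since $\Gamma$ enters as a translation of $Q(x)$, derivatives of order $t\le r+1$ of $\mathbb P(x_m>x\mid\mu)$ in $\Gamma$ are $O\{(n\eta)^t\}$. Now

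$$\mathbb E\{H(x_m)\mid\mu\}=H(\mu_m)+\int_{\mu_m}^{\mu_m+\eta}H'(x)\,\mathbb P(x_m>x\mid\mu)\,dx .$$

Because $\delta$ is arbitrary, its derivatives of order $t\ge1$ are $O_\prec(\sigma^im^{-1}\theta^{-t})$. This proves (a), since $m\theta=w$.

(b) and (c) Exchanging $\gamma_j$ and $\gamma_k$ exchanges $p_j^{(i)}$ and $p_k^{(i)}$ and fixes the other entries. A divided difference of order $r$ of the points $(\gamma_j,p_j^{(i)})$ is therefore obtained from $p_j^{(i)}$ by $r$ operations of the form

$$f\mapsto\frac{f(y,y')-f(y',y)}{y-y'}.$$

Each operation averages $(\partial_1-\partial_2)f$ along the segment from $(y',y)$ to $(y,y')$. By (a), the divided difference is $O_\prec(\sigma^iw^{-1}\theta^{-r})$. For $r=1$ this gives (c), because the segment has length $O(1/m)$ when $|j-k|=1$.

For (b), let $P$ be the Newton interpolating polynomial at $\gamma_j,\dots,\gamma_{j+r}$. Between these nodes, $P^{(t)}\prec\sigma^iw^{-1}\theta^{-t}$. The difference $\Delta^rp_j^{(i)}$ is an average of $(P\circ\gamma)^{(r)}$, and $\gamma^{(t)}=O(m^{-t})$. This proves the first bound. The second follows in the same way, since $\partial_k$ commutes with exchanges that do not involve $k$. □

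We will also use an interpolation bound. Suppose $\Delta^dv\prec nw^{-d}$ for every fixed $d$ on a block of at least $w$ consecutive indices. Then, on that block,

$$\Delta^iv_j\prec w^{-1-i}\|v\|_1+n^{-10},\qquad i=0,1.\tag{8}$$

Indeed, on a sub-block of length $N_1=wn^{-\delta}$, Newton's formula approximates $v$ by a polynomial $P$ of degree less than $d$, with error $O_\prec(n^{1-\delta d})$. Equivalence of norms on polynomials bounds $|\Delta^iP|$ by $C_dN_1^{-1-i}$ times the $\ell^1$ norm of $P$ on the sub-block. Taking $d$ large proves (8).

Define the seminorm

$$[v]=\Big(\sum_{j\in B}\frac{v_j^2}{w+|j-m|}\Big)^{1/2}.$$

It satisfies $[v]\prec\max_B|v_j|$ and $[v]\le w^{-1/2}\|v\|_1$.

**Lemma 6.** *For fixed $d\ge1$, uniformly over real $v\in\ell^1$,*

$$\|v\|_1\prec\Big|\sum_jv_j\Big|+w[\Delta^dv]+m[Lv]+\sum_{j\notin B}\min(1,\gamma_j)\,|(Lv)_j| .$$

*Proof.* Write

$$r_j=(Lv)_j=D_jv_j+\frac1n\sum_{k\ne j}\frac{v_k}{\gamma_j-\gamma_k},\qquad D_j=\gamma_j^{-1}-\bar x-\frac{a_0j+O(1)}{n\gamma_j},$$

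where we used (2). Let $M=w\ell$ and $I=\{j:|j-m|\le M\}$. Recall that $\bar x=1+O(\theta)$.

**Indices outside $I$.** Here $|D_j|\gtrsim|j-m|/(m\gamma_j)$ for $j\le2m$, and $|D_j|\gtrsim1$ for $j>2m$. Using $|y^\alpha-y'^\alpha|\ge\max(y,y')^{\alpha-1}|y-y'|$, we get

$$\sup_k\sum_{j\notin I,\,j\ne k}\frac1{n|D_j||\gamma_j-\gamma_k|}\lesssim\frac{w\log n}M+\theta\log n=o(1).$$

Divide the equation by $D_j$ and sum, applying Cauchy–Schwarz on $B\setminus I$. This gives

$$\sum_{j\notin I}|v_j|\lesssim\ell m[r]+\sum_{j\notin B}\min(1,\gamma_j)|r_j|+o(1)\|v\|_1 .\tag{9}$$

**Indices in $I$.** Let $\chi$ be a $1/M$-Lipschitz cutoff that equals one on $I$ and vanishes for $|j-m|\ge2M$. Extend $u=\chi v$ by zero to $\mathbb Z$, and put $b=\alpha^2/w$. There is $j_0=m+O(w)$ such that, for $j$ in the support of $\chi$ and all $k\ne j$,

$$n\gamma'(j)D_j=-b(j-j_0)+o(1),\qquad\frac{\gamma'(j)}{\gamma_j-\gamma_k}=\frac1{j-k}+O(1/m).$$

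Define $(\mathcal Hu)_j=\sum_{k\ne j}u_k/(j-k)$ and $L_0u=-b(j-j_0)u+\mathcal Hu$. Each column of the kernel $(\chi_k-\chi_j)/(j-k)$ has $\ell^2$ norm $O(M^{-1/2})$. Hence

$$\|L_0u\|_2\lesssim\theta^{-1}\|\chi r\|_2+o(1)\|u\|_2+M^{-1/2}\|v\|_1 .$$

Symmetrizing the cross term gives the identity

$$\|L_0u\|_2^2=b^2\|(j-j_0)u\|_2^2+\|\mathcal Hu\|_2^2+b\|u\|_2^2-b\Big(\sum_ju_j\Big)^2 .$$

On $[-\pi,\pi]$, the Fourier multipliers of $\mathcal H$ and $\Delta^d$ have moduli $\pi-|t|$ and $|2\sin(t/2)|^d$. These have no common zero, so $\|u\|_2\lesssim\|\mathcal Hu\|_2+\|\Delta^du\|_2$. In addition,

$$\|\Delta^du\|_2\le\|\chi\Delta^dv\|_2+\frac{C\|v\|_1}M,\qquad\|u\|_1\lesssim\sqrt w\,\{\|u\|_2+b\|(j-j_0)u\|_2\}.$$

Combining these bounds and absorbing $o(1)\|u\|_2$, we obtain

$$\|u\|_1\lesssim\ell m[r]+\ell w[\Delta^dv]+\Big|\sum_ju_j\Big|+o(1)\|v\|_1 .$$

Since $|\sum_ju_j|\le|\sum_jv_j|+\sum_{j\notin I}|v_j|$, adding (9) completes the proof. □

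## 5 Proofs of the Main Theorems

### 5.1 Proof of Theorem 1

**Step 1: the center of the profile.** Let $\Phi(\zeta)=1-\bar x\zeta+T(\zeta)/n$. By Lemmas 1 and 3, the map $\zeta\mapsto\{1+T(\zeta)/n\}/\bar x$ is a contraction of the disc with center $\{1-\theta(a-\mathrm i\psi)\}/\bar x$ and radius $\psi\theta/2$. Hence $\Phi$ has a zero $\omega=\varrho e^{\mathrm i\vartheta}$ with $\varrho=1+O(\theta)$ and $\vartheta\sim\psi\theta$.

Put $u=\bar x^{-\beta}$. The number $Y=\bar x\omega$ satisfies $Y=1-\varepsilon Y^\beta+O(1/n)$ with $\varepsilon=\theta u(a-\mathrm i\psi)$. Taking the modulus in (5) gives

$$m\varrho^\beta=m\left[u-\beta a\theta u^2+\left\{\tfrac12\beta(3\beta-1)(a^2-\psi^2)+\tfrac12\beta^2\psi^2\right\}\theta^2u^3\right]+o(1).$$

When we subtract $\mathcal M(\bar x)$, all terms containing $a$ cancel. This leaves

$$m\varrho^\beta-\mathcal M(\bar x)=\tfrac16\beta(2-3\beta)\psi^2m\theta^2+o(1).$$

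By Lemma 3, the real number $c$ defined by $\gamma(c)=\varrho$ therefore satisfies

$$c=m\varrho^\beta-s=c_m+o(1).\tag{10}$$

**Step 2: an approximate solution.** Identify a function $f$ of $\gamma$ with the sequence $f(\gamma_j)$, and put $\tilde Lf=Lf-f'/n$. For $q=1/(\gamma-\zeta)$, direct substitution gives

$$\tilde L(\zeta q)=-1/\gamma+\Phi(\zeta)q .$$

From now on, evaluate $q$, $\Phi'$ and $\Phi''$ at $\zeta=\omega$. Differentiating the last identity in $\zeta$ gives

$$\tilde L(\gamma q^2)=\Phi'q,\qquad\tilde L(2\gamma q^3)=\Phi''q+2\Phi'q^2,$$

where $\omega\Phi'=-1+O(\theta)$ and $\Phi''=O(\theta)$. Consequently, the functions

$$f_0=\operatorname{Im}(\omega q),\qquad f_1=-\operatorname{Im}\left\{\frac{\omega\gamma q^3}{\Phi'}-\frac{\Phi''\,\omega\gamma q^2}{2\Phi'^2}\right\}$$

satisfy $\tilde Lf_0=0$ and $\tilde Lf_1=f_0'$.

Let $\bar p=(f_0+f_1/n)/S$, where $S$ is chosen so that $\sum_j\bar p_j=1$. Then $S=\operatorname{Im}T(\omega)+O(m/w)\sim m\psi$. Since $|q|\lesssim1/\theta$, on $B'$ we have

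$$\bar p'=O\{(w\theta)^{-1}\},\qquad\Delta^d\bar p=O(w^{-1-d}),\qquad L\bar p=\frac2n\bar p'-\frac{f_1'}{n^2S}=\frac2n\bar p'+O\Big(\frac1{mw^2}\Big).$$

Also, $\sum_{j\notin B}|(L\bar p)_j|\lesssim1/n$.

**Step 3: three applications of Lemma 6.** The score formula in the proof of Lemma 4 reads

$$\tfrac2n\partial_jp_j^{(i)}=\gamma_j^{-1}\mathbb E\{(x_m-\bar x)^iU_{jm}^2(1-|g_j|^2/n)\}.$$

Since $\sum_jU_{jm}^2=1$,

$$\sum_{j\notin B}\min(1,\gamma_j)\left|\tfrac2n\partial_jp_j^{(i)}+p_j^{(i+1)}\right|\prec\sigma^in^{-1/2}.\tag{11}$$

Applying $\partial_k$ with $k\in B$ inserts one more score, and so multiplies this bound by $\sqrt n$.

*First take $v=p^{(1)}$.* Its sum is zero. By Lemmas 4 and 5, $Lv\prec\sigma^2/w$ and $\Delta v\prec\sigma/w^2$ on $B$. Lemma 6 and (11) give

$$\|v\|_1\prec\frac{m\sigma^2}w+\frac\sigma w+\frac\sigma{\sqrt n}\lesssim\frac{w^{-1/3}}m .$$

By (8),

$$\max_{j\in B}|p_j^{(1)}|\prec w^{-4/3}/m .\tag{12}$$

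*Next take $v=\partial_kp$ with $k\in B$.* Its sum is again zero. Differentiating Lemma 4 gives

$$(Lv)_j=\tfrac2n\partial_k\partial_jp_j+\partial_kp_j^{(1)}+e_j,$$

where

$$e_j=\frac{d_{jk}}{n(\gamma_j-\gamma_k)}\quad(j\ne k),\qquad e_k=\gamma_k^{-2}p_k+\sum_{j\ne k}e_j .$$

By Lemma 5(c), $e_j\prec1/(w|j-k|)$ on $B'\setminus\{k\}$. The terms outside $B'$ have absolute sum $O\{(1+mp_k)/n\}$. Thus $\|e\|_1\prec1/w$. The contributions to Lemma 6, with $d=1$, are as follows.

- The sequence $e$ contributes $O_\prec(mw^{-3/2})=O_\prec(\theta^{-1}w^{-1/2})$.
- The other two terms of $Lv$ contribute $O_\prec(\theta^{-1}w^{-2/3})$ on $B$, by Lemma 5(a).
- Outside $B$, they contribute $O_\prec(1)$, and $1\le\theta^{-1}w^{-1/2}$.
- We have $\Delta v\prec\theta^{-1}w^{-2}$, except at two indices where $\Delta v\prec(w\theta)^{-1}$. Hence $w[\Delta v]\prec\theta^{-1}w^{-1/2}$.

Therefore $\|\partial_kp\|_1\prec\theta^{-1}w^{-1/2}$. Applying (8) on either side of $k$ gives $\partial_kp_{k\pm1}\prec\theta^{-1}w^{-3/2}$. By Lemma 5(c), for neighboring $j,k\in B$,

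$$\partial_jp_j=d_{jk}+O_\prec(\theta^{-1}w^{-3/2}).\tag{13}$$

*Finally take $v=p-\bar p$.* Lemma 6 with $d=2$, together with Step 2, (11) and (12), gives

$$\|v\|_1\prec\theta\max_{j\in B}|\partial_jp_j-\bar p'(\gamma_j)|+w^{-4/3}+n^{-1/2}.\tag{14}$$

Lemma 5(a) first yields $\|v\|_1\prec1/w$. By (8), $\Delta v\prec w^{-3}$, so $d_{jk}=\bar p'(\gamma_j)+O_\prec(\theta^{-1}w^{-2})$ for neighboring indices. Inserting this and (13) into (14) improves the bound to

$$\|p-\bar p\|_1\prec w^{-4/3}+n^{-1/2}\lesssim w^{-1}n^{-2\epsilon_0/3}.$$

A last use of (8) gives

$$\sup_j|p_j-\bar p_j|=o(w^{-1}),\qquad\max_{j\in B}|\Delta p_j-\Delta\bar p_j|=o(w^{-3}).\tag{15}$$

**Step 4: the peak.** Put $t=\log(\gamma/\varrho)$ and $\xi=t-\mathrm i\vartheta$. Then

$$f_0=\frac{\sin\vartheta}{2(\cosh t-\cos\vartheta)},\qquad\omega\gamma q^2=\frac{e^\xi}{(e^\xi-1)^2},\qquad\omega^2\gamma q^3=\frac{e^\xi}{(e^\xi-1)^3}.$$

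Since $\sup|f_1|/(nS)=O(w^{-2})$, (15) gives

$$\max_jp_j\sim\frac1{\vartheta S}\sim\frac{\alpha^2}{\pi^2w}.$$

If $|j-c_m|>w$, the corresponding value $t_j$ satisfies $|t_j|\gtrsim\theta$. Hence $\max_ip_i-p_j\gtrsim1/w$.

Now suppose $|j-c_m|\le w$, so that $|t_j|\lesssim\theta$. In this region,

$$\partial_tf_1=-3\operatorname{Im}\xi^{-4}+O(\theta^{-3})=O(|t|\theta^{-5}+\theta^{-3}).$$

Thus $f_1$ contributes $O\{w^{-4}(1+|j-c|)+\theta w^{-3}\}$ to $\Delta\bar p_j$. For $f_0$, use

$$\cosh t_{j+1}-\cosh t_j=2\sinh\frac{t_j+t_{j+1}}2\,\sinh\frac{t_{j+1}-t_j}2,$$

where $t_{j+1}-t_j\asymp1/m$ and

$$\frac{t_j+t_{j+1}}2=\alpha\log\frac{j+\frac12+s}{c+s}+O(m^{-2}).$$

Together with (10) and (15), this gives

$$p_{j+1}-p_j=-w^{-3}\left\{C_j\left(j+\tfrac12-c_m\right)+o(1)\right\},\qquad C_j\asymp1 .$$

Summing these increments proves the stated lower bound on $\max_ip_i-p_j$. The increment next to the maximizer shows that the leading eigengap is $O(w^{-3})$. □

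### 5.2 Proof of Theorem 2

We use a weighted perturbation bound, in the spirit of Jirak and Wahl (2023). Let $b_j=(\mathbb EU_{jm}^4)^{1/2}$. Lemmas 2(d), 2(e) and 3, with (1) for very large $j$, give

$$\sup_jb_j\prec1/w,\qquad\sum_jb_j\prec1 .$$

Let $E_{jk}$ be the entries of $\Sigma^{(m)}-\mathbb E\Sigma^{(m)}$ in the basis $(\phi_j)$. Independence across machines gives $\mathbb EE_{jk}^2\le b_jb_k/K$. Define

$$G_j=w^{-3}\min\{1+(j-c_m)^2,w^2\},\qquad Z^2=\sum_{j,k}\frac{E_{jk}^2}{G_jG_k}.$$

Then $\mathbb EZ^2\le K^{-1}(\sum_jb_j/G_j)^2\prec w^4/K\le n^{-\delta}$. Hence $Z\xrightarrow{p}0$.

Let $J$ maximize $p_j$, and put $V_j=\langle V^{(m)},\phi_j\rangle$. Since $V^{(m)}$ maximizes the quadratic form of $\Sigma^{(m)}$, Cauchy–Schwarz gives

$$\sum_j(p_J-p_j)V_j^2\le\sum_{j,k}E_{jk}V_jV_k-E_{JJ}\le Z\Big(\sum_jG_jV_j^2+G_J\Big).$$

Let $A$ be the sum of $G_jV_j^2$ over $|j-c_m|\ge\frac12+\delta$. By Theorem 1, $A\lesssim Z(A+w^{-3})$. Thus $w^3A\xrightarrow{p}0$, and the claim follows from $G_j\ge w^{-3}$. □

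## 6 Proofs of the Corollaries

### 6.1 Proof of Corollary 1

For $\alpha\ne3/2$,

$$|c_m-m|=\frac12\left(\frac{m}{t_\alpha n^{2/3}}\right)^3,$$

and $c_m-m$ has the sign of $2\alpha-3$. Decreasing $\delta$ preserves the condition on $K$, so we may take it as small as needed.

In case 1, $m$ is the only integer within $\frac12+\delta$ of $c_m$. The same holds in case 3, where $c_m=m$. In case 2, all such integers lie strictly on the stated side of $m$. Theorem 2 gives all three conclusions. □

### 6.2 Proof of Corollary 2

By construction, $V^{(m)}$ lies in the span of $\tilde\phi_1,\dots,\tilde\phi_m$. By Corollary 1, its projection onto the span of $\phi_1,\dots,\phi_m$ tends to zero in probability. Applying the difference of the two projections to $V^{(m)}$ shows that its norm is at least $1-o_p(1)$. A difference of orthogonal projections has norm at most one. □

## Bibliography

Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 56*. arXiv:1711.07103.

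Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume I, 317–366.

Ding, X., Y. Li, and F. Yang (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

Erdős, L. and H.-T. Yau (2017). *A Dynamical Approach to Random Matrix Theory*. American Mathematical Society.

Fan, J., D. Wang, K. Wang, and Z. Zhu (2019). Distributed estimation of principal eigenspaces. *The Annals of Statistics 47*(6), 3009–3031.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics 50*, 265–289.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis 9*, 531–544.

Jirak, M. and M. Wahl (2023). Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics 412*. arXiv:1802.02869.

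Ledoit, O. and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields 151*, 233–264.

Li, B., A. T. K. Wan, M. Yu, and Y. Zhou. Supplement to "Function-on-function geometric quantile regression with a distributed extension". Manuscript.

Lin, Z. and G. Pan (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Mas, A. and F. Ruymgaart (2015). High-dimensional principal projections. *Complex Analysis and Operator Theory 9*, 35–63.

Pastur, L. and M. Shcherbina (2011). *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability 18*(82), 1–9.

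Wegner, F. (1981). Bounds on the density of states in disordered systems. *Zeitschrift für Physik B 44*, 9–15.
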